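\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PX}{\mathbb{P}_{\cX}}
\newcommand{\PU}{\mathbb{P}_{\cU}}
\DeclareMathOperator{\Tr}{Tr}

\title{Decentralized $\Htwo$ Model Matching for Stable Plants with
Communication Delays by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a short, self-contained proof of the theorem of Lamperski
and Doyle on output feedback $\Htwo$ model matching with communication delays.
The setting is theirs: the plant is stable and discrete-time, its two Riccati
equations are nonsingular and have stabilizing solutions, and the controller is
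strictly proper, with a subspace constraint on finitely many impulse response
coefficients. Earlier proofs go through first-order optimality conditions and
require the causal part of a product of causal and anticausal systems. Here one
telescoping sum, applied twice, writes the cost as a constant plus a single
squared norm. Splitting that norm at the delay horizon proves the theorem.
\end{abstract}

\section{Introduction}

When controllers exchange measurements over a network that delivers everything
within a bounded time, the delays restrict only the first few impulse response
coefficients of the overall control law. For stable plants, Lamperski and Doyle
\cite[Theorem~3]{LD13} showed that the resulting $\Htwo$ model matching problem
can be solved from the stabilizing solutions of the two centralized Riccati
equations and a finite-dimensional quadratic program. This paper derives their
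theorem directly from the Riccati equations by completing squares.

\subsection{Related Work}

The tools used below are classical. Summing the control Riccati equation along
a trajectory is a standard step in linear quadratic control
\cite[Chapter~8]{Astrom}. Treating output feedback by a state feedback reduction
followed by its dual is the method of Doyle, Glover, Khargonekar, and Francis
\cite{DGKF}; see Trentelman and Stoorvogel \cite{TS} for discrete time. It is
also well known that the excess over the optimal centralized cost is a quadratic
form in a suitable Youla parameter. A recent statement appears in \cite{Lee},
and Theorem~\ref{thm:cost} below is a version of this fact. Ku\v{c}era
\cite{Kucera} explains why state-space solutions of the centralized problem can
avoid the stable projections that arise in transfer function solutions.

For problems with delays, the idea of imposing the delay as a constraint on the
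delay-free solution was used by Mirkin \cite{Mirkin} for dead-time systems.
Feyzmahdavian, Gattami, and Johansson \cite{FGJ} combine completion of squares
with Kalman filtering to solve a finite-horizon problem with three players. The
decomposition of the controller used here, and the statement of the main
theorem, are taken from \cite{LD13}.

\subsection{Existing Solutions}

The proof in \cite{LD13} quotes two spectral factorizations and solves a
first-order optimality condition three times, for the undelayed, delayed, and
decentralized problems. The result is then substituted into the cost, which is
expanded term by term. The argument needs a formula for the strictly causal part
of the product
$W_L^{\sim}P_{12}^{\sim}P_{11}P_{21}^{\sim}W_R^{\sim}$, where $\sim$ denotes the
conjugate system. That calculation is left to the reader.

The shortest earlier argument known to the present author is in the sequel
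\cite{LD15}. It allows unstable plants, while assuming quadratic invariance and
normalized weights without cross terms. A doubly-coprime factorization built
from the LQG controller makes the final optimization brief. The work moves to
Lemma~A.2 of that paper, which consists of three identities for products of
closed-loop systems and their conjugates. One of these systems has twice the
state dimension of the plant, and the identities rest on a product formula
involving a Lyapunov equation. Later work on duality and network design
\cite{MD,Matni} takes the reduction to a quadratic program as its starting point.

\subsection{Contributions}

The contribution is a simpler proof of \cite[Theorem~3]{LD13} under the same
hypotheses, which are listed in Subsection~\ref{sec:formulation}. Cross terms
are allowed, and quadratic invariance is not assumed. The extension to unstable
plants in \cite{LD15} is not treated.

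The simplification comes from completing the square for an arbitrary initial
state and an arbitrary input, in open-loop coordinates. The remainder left by
the control Riccati equation is then the transpose of an expression of the
original type, so the same lemma applies again with the estimation Riccati
equation. This one lemma replaces the two spectral factorizations, the causal
part calculation, and the optimality conditions of \cite{LD13}. It also removes
the need for the coprime factorization and product identities of \cite{LD15}. No
conjugate system appears in the proof, and no result from control theory is
quoted. Since the outcome is an exact formula for the cost of every feasible
controller, existence, uniqueness, and the optimal value are obtained together.

\subsection{Overview}

Section~\ref{sec:problem} fixes the notation and assumptions.
Section~\ref{sec:centralized} proves the cost formula, and
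Section~\ref{sec:decentralized} deduces the main theorem from it.
Section~\ref{sec:example} checks the formulas on an example, and
Section~\ref{sec:conclusion} concludes.

\section{Problem}
\label{sec:problem}

This section restates the problem of \cite{LD13}, mostly in the notation of that
paper.

\subsection{Preliminaries on $\Htwo$}

The space $\Htwo$ consists of the series $G=\sum_{i\ge0}z^{-i}G_i$ whose complex
matrix coefficients are square summable. Its inner product is
$\langle G,G'\rangle=\sum_i\Tr(G_i{G'_i}^{*})$, so that
$\|G\|^2=\sum_i\|G_i\|_F^2$. Transposition preserves this norm.

A transfer matrix is called \emph{stable} if it is real rational and proper,
with all poles in the open unit disc. Its coefficients are then absolutely
summable. Hence multiplication by a stable transfer matrix, on either side, maps
$z^{-k}\Htwo$ into $z^{-k}\Htwo$ for each $k\ge0$.

\subsection{Formulation}
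\label{sec:formulation}

The plant is specified by real matrices $A,B_1,B_2,C_1,C_2,D_{12},D_{21}$. With
$\Phi=(zI-A)^{-1}$, let
\[
P_{11}=C_1\Phi B_1,\qquad
P_{12}=C_1\Phi B_2+D_{12},\qquad
P_{21}=C_2\Phi B_1+D_{21}.
\]
The control and estimation Riccati equations are
\begin{equation}\label{eq:riccati}
X=C_1^TC_1+A^TXA-K^T\Omega K,\qquad
Y=B_1B_1^T+AYA^T-L\Psi L^T,
\end{equation}
where
\begin{align*}
\Omega&=D_{12}^TD_{12}+B_2^TXB_2, & K&=-\Omega^{-1}(B_2^TXA+D_{12}^TC_1),\\
\Psi&=D_{21}D_{21}^T+C_2YC_2^T, & L&=-(AYC_2^T+B_1D_{21}^T)\Psi^{-1}.
\end{align*}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The spectral radius of $A$ is less than one.
\item[(A2)] $D_{12}^TD_{12}$ and $D_{21}D_{21}^T$ are positive definite.
\item[(A3)] $X$ and $Y$ are stabilizing solutions of \eqref{eq:riccati}. That
is, they are real and symmetric, and $A+B_2K$ and $A+LC_2$ have spectral radius
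less than one.\footnote{The theorem in \cite{LD13} is stated in terms of these
solutions, so it presupposes (A3). The assumption is listed separately because
(A1) and (A2) do not imply it. For $A=0$, $B_2=D_{12}=1$, $C_1=-1$, the only
solution is $X=0$, which gives $A+B_2K=1$.}
\end{itemize}

Fix $N\ge1$, and let $p_2$ and $q_2$ be the numbers of control inputs and
measurements. For $p_2\times q_2$ series there is an orthogonal decomposition
\[
z^{-1}\Htwo=\cX\oplus\cU,\qquad
\cX=\bigoplus_{i=1}^Nz^{-i}\mathbb{C}^{p_2\times q_2},\qquad
\cU=z^{-(N+1)}\Htwo.
\]
The projection $\PX$ keeps coefficients $1,\dots,N$, and $\PU$ keeps the rest.
Let $\cY$ be any real subspace of
$\bigoplus_{i=1}^Nz^{-i}\mathbb{R}^{p_2\times q_2}$. The problem is
\begin{equation}\label{eq:problem}
\min_{Q\in\cY\oplus\cU}\;c(Q),\qquad
c(Q)=\|P_{11}+P_{12}QP_{21}\|^2.
\end{equation}
The formulation in \cite{LD13} also asks that $Q$ be real rational. The
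minimizer of \eqref{eq:problem} will be shown to have this property, so both
versions are solved at once.

\subsection{Communication Delay Patterns}

Suppose that controller $a$ may use measurement $b$ after $d_{ab}$ steps, where
$1\le d_{ab}\le N+1$. This pattern corresponds to the space $\cY$ of all real
$V\in\cX$ such that block $(a,b)$ of $V_i$ vanishes for $i<d_{ab}$. When the
pattern is quadratically invariant, model matching is equivalent to optimal
feedback design under the same delays \cite{RL}. The proofs below use neither
this property nor the block structure.

\section{Centralized Completion of Squares}
\label{sec:centralized}

This section computes $c(Q)$ for all $Q\in z^{-1}\Htwo$. Read block by block,
the identity
\begin{equation}\label{eq:block}
\begin{bmatrix}C_1^T\\D_{12}^T\end{bmatrix}
\begin{bmatrix}C_1&D_{12}\end{bmatrix}
+\begin{bmatrix}A^T\\B_2^T\end{bmatrix}X
\begin{bmatrix}A&B_2\end{bmatrix}
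=\begin{bmatrix}X&0\\0&0\end{bmatrix}
+\begin{bmatrix}-K^T\\I\end{bmatrix}\Omega
\begin{bmatrix}-K&I\end{bmatrix}
\end{equation}
is just the control Riccati equation together with the definitions of $K$ and
$\Omega$. Multiplying it by $[\,I\;\;K^T]$ on the left and by the transpose on
the right gives $X\succeq(A+B_2K)^TX(A+B_2K)$. Iterating and using (A3) gives
$X\succeq0$, so $\Omega\succ0$ by (A2). In the same way, $\Psi\succ0$.

Define
\[
H=\Omega^{1/2}(I-K\Phi B_2),\qquad
J=(I-C_2\Phi L)\Psi^{1/2},\qquad
T=\Omega^{1/2}K\Phi L\Psi^{1/2}.
\]
These are stable by (A1), and $T\in z^{-1}\Htwo$. The matrix inversion lemma
gives
\begin{align*}
W_L&:=H^{-1}=\bigl(I+K(zI-A-B_2K)^{-1}B_2\bigr)\Omega^{-1/2},\\
W_R&:=J^{-1}=\Psi^{-1/2}\bigl(I+C_2(zI-A-LC_2)^{-1}L\bigr),
\end{align*}
which are stable by (A3). The transfer matrices $W_L$, $W_R$, and $T$ are the
ones so named in \cite{LD13}.

\subsection{Undelayed Case}

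\begin{lemma}\label{lem:square}
Each of the following identities holds for all real constant matrices $M$ and
all $u\in z^{-1}\Htwo$ of compatible sizes:
\begin{align}
\|C_1\Phi M+P_{12}u\|^2&=\Tr(M^TXM)+\|Hu-\Omega^{1/2}K\Phi M\|^2,
\label{eq:left}\\
\|M\Phi B_1+uP_{21}\|^2&=\Tr(MYM^T)+\|uJ-M\Phi L\Psi^{1/2}\|^2.
\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
Let $x=\Phi(M+B_2u)$. Then $x\in z^{-1}\Htwo$, so $x_i\to0$. Its coefficients
satisfy $x_1=M$ and $x_{i+1}=Ax_i+B_2u_i$ for $i\ge1$. Multiply \eqref{eq:block}
by $[\,x_i^*\;\;u_i^*\,]$ on the left and by its conjugate transpose on the
right, and take traces:
\[
\|C_1x_i+D_{12}u_i\|_F^2+\Tr(x_{i+1}^*Xx_{i+1})
=\Tr(x_i^*Xx_i)+\|\Omega^{1/2}(u_i-Kx_i)\|_F^2.
\]
The sum over $i\ge1$ telescopes to
\[
\|C_1x+D_{12}u\|^2=\Tr(M^TXM)+\|\Omega^{1/2}(u-Kx)\|^2,
\]
and inserting the definition of $x$ gives \eqref{eq:left}.

Replacing $(A,B_2,C_1,D_{12})$ by $(A^T,C_2^T,B_1^T,D_{21}^T)$ turns the control
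Riccati equation into the estimation equation. It turns
$(X,\Omega,K,\Phi,P_{12},H)$ into $(Y,\Psi,L^T,\Phi^T,P_{21}^T,J^T)$. Equation
\eqref{eq:left} for these data, applied to $M^T$ and $u^T$, is \eqref{eq:right}
after transposing inside the norms.
\end{proof}

\begin{theorem}\label{thm:cost}
Assume (A1)--(A3), and let $c_0=\Tr(B_1^TXB_1)+\Tr(\Omega KYK^T)$. For every
$Q\in z^{-1}\Htwo$,
\begin{equation}\label{eq:cost}
c(Q)=c_0+\|HQJ+T\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Use \eqref{eq:left} with $M=B_1$ and $u=QP_{21}$, and then \eqref{eq:right} with
$M=-\Omega^{1/2}K$ and $u=HQ$:
\begin{align*}
c(Q)&=\Tr(B_1^TXB_1)+\|HQP_{21}-\Omega^{1/2}K\Phi B_1\|^2\\
&=\Tr(B_1^TXB_1)+\Tr(\Omega KYK^T)
+\|HQJ+\Omega^{1/2}K\Phi L\Psi^{1/2}\|^2.\qedhere
\end{align*}
\end{proof}

In particular, without a delay constraint the least cost is $c_0$, attained at
$Q_0=-W_LTW_R$.

\subsection{Delayed Case}

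\begin{corollary}\label{cor:delayed}
The unique minimizer of $c$ over $\cU$ is $Q_N=-W_L\PU(T)W_R$, and
$c(Q_N)=c_0+\|\PX(T)\|^2$.
\end{corollary}

\begin{proof}
If $Q\in\cU$, then $HQJ\in\cU$, so \eqref{eq:cost} reads
$c(Q)=c_0+\|\PX(T)\|^2+\|HQJ+\PU(T)\|^2$. The last term vanishes exactly at
$Q_N$, which lies in $\cU$ because $W_L$ and $W_R$ are stable.
\end{proof}

\section{Decentralized Model Matching}
\label{sec:decentralized}

This section proves the theorem of Lamperski and Doyle, along with their formula
for the optimal cost.

\begin{theorem}[{\cite[Theorem~3]{LD13}}]\label{thm:main}
Assume (A1)--(A3). The quadratic function
\[
f(V)=\bigl\|\PX(W_L^{-1}VW_R^{-1})\bigr\|^2
+2\bigl\langle\PX(W_L^{-1}VW_R^{-1}),T\bigr\rangle
\]
has a unique minimizer $V^\star$ over $\cY$. Problem \eqref{eq:problem} has the
unique solution $Q^\star=U^\star+V^\star$, where
\[
U^\star=Q_N-W_L\PU(W_L^{-1}V^\star W_R^{-1})W_R
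\]
and $Q_N$ is the delayed optimum of Corollary~\ref{cor:delayed}. Moreover,
$Q^\star$ is real rational, and $c(Q^\star)=c(Q_N)+f(V^\star)$.
\end{theorem}

\begin{proof}
Write a feasible $Q$ as $U+V$ with $U\in\cU$ and $V\in\cY$, and put
\[
U_V=-W_L\PU(HVJ+T)W_R=Q_N-W_L\PU(HVJ)W_R\in\cU.
\]
Then
\[
HQJ+T=\PX(HVJ+T)+H(U-U_V)J.
\]
The two terms on the right lie in the orthogonal spaces $\cX$ and $\cU$. Since
$HVJ$ and $T$ have real coefficients, the first has squared norm
$\|\PX(T)\|^2+f(V)$. Theorem~\ref{thm:cost} and Corollary~\ref{cor:delayed} now
give
\begin{equation}\label{eq:split}
c(U+V)=c(Q_N)+f(V)+\|H(U-U_V)J\|^2.
\end{equation}

If $V\ne0$, let $V_k$ be its first nonzero coefficient. Then $k\le N$, and the
$k$th coefficient of $HVJ$ is $\Omega^{1/2}V_k\Psi^{1/2}\ne0$. Thus the
quadratic part of $f$ is positive definite on the finite-dimensional space
$\cY$, and $f$ has a unique minimizer $V^\star$. The last term of
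\eqref{eq:split} vanishes exactly when $U=U_V$. So the cost is least exactly
when $V=V^\star$ and $U=U_{V^\star}=U^\star$, and its value there is as claimed.

Finally, $\PU$ only removes finitely many real terms from the real rational
matrix $HV^\star J+T$. Hence $U^\star$ and $Q^\star$ are real rational.
\end{proof}

\begin{remark}
Since $f(V)+\|\PX(T)\|^2=\|\PX(HVJ+T)\|^2$, the quadratic program for $V^\star$
is the linear least squares problem
\begin{equation}\label{eq:ls}
\min_{V\in\cY}\;\sum_{i=1}^N
\Bigl\|T_i+\sum_{\substack{j+k+l=i\\ j,l\ge0,\;k\ge1}}H_jV_kJ_l\Bigr\|_F^2.
\end{equation}
Its data are $H_0=\Omega^{1/2}$, $J_0=\Psi^{1/2}$ and, for $i\ge1$,
\[
H_i=-H_0KA^{i-1}B_2,\qquad
J_i=-C_2A^{i-1}LJ_0,\qquad
T_i=H_0KA^{i-1}LJ_0.
\]
It is solved by one positive definite linear system of size
$\dim\cY\le Np_2q_2$. Its optimal value is $c(Q^\star)-c_0$, the cost of the
delay constraint.
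\end{remark}

\section{Numerical Example}
\label{sec:example}

The three-player chain of \cite{LD13} provides a check on the signs and
constants. It plays no part in the proof. Here $N=2$, $d_{ab}=1+|a-b|$, and
\[
A=\begin{bmatrix}0.5&0.2&0\\0.2&0.5&0.2\\0&0.2&0.5\end{bmatrix},\qquad
\begin{aligned}
B_1&=C_1^T=[\,I\;\;0\,],\\
D_{21}&=D_{12}^T=[\,0\;\;I\,],\\
B_2&=C_2=I,
\end{aligned}
\]
with $3\times3$ blocks. Diagonalizing $A$ solves the Riccati equations:
\[
X=Y=\tfrac12\bigl(A^2+(A^4+4I)^{1/2}\bigr),\qquad
\Omega=\Psi=I+X,\qquad K=L=-\Omega^{-1}XA.
\]
This gives $c_0\approx4.349$. The objective in \eqref{eq:ls} becomes
\[
\|\Omega^{1/2}(V_1+K^2)\Omega^{1/2}\|_F^2
+\|\Omega^{1/2}(V_2-KV_1-V_1K+KAK)\Omega^{1/2}\|_F^2,
\]
where $V_1$ is diagonal and the $(1,3)$ and $(3,1)$ entries of $V_2$ vanish. Its
value at $V=0$ is about $0.395$, and its minimum is about $0.096$. The
closed-loop norms for $Q_0$, $Q^\star$, and $Q_2$ are therefore about $2.085$,
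$2.108$, and $2.178$. These agree with the values reported in \cite{LD13}.

\section{Conclusion}
\label{sec:conclusion}

Under (A1)--(A3), two uses of one telescoping identity show that the model
matching cost is $c_0+\|HQJ+T\|^2$. Because $H$ and $J$ are stable with stable
inverses, the unconstrained part of the controller can cancel every coefficient
of $HQJ+T$ after the $N$th, and it cannot change the others. What remains is a
least squares problem in the first $N$ coefficients, and this is the quadratic
program of Lamperski and Doyle.

\end{document}
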